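\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LC}{\mathcal L}
\newcommand{\LG}{\mathcal L_{\mathcal G}}
\newcommand{\tc}{\widehat\theta_c}
\newcommand{\td}{\widehat\theta_\Delta}
\newcommand{\tl}{\tilde\lambda}
\newcommand{\dd}{\,\mathrm{d}}

\title{The Discretization Bias of FaDIn: A Short Proof for\\ Hawkes Processes with General Parametric Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hawkes processes with general parametric kernels become cheap to fit once their events are moved to a regular grid. The main theoretical result on the FaDIn method of Staerman, Allain, Gramfort and Moreau says that little is lost: the discretized least squares estimator tends to the continuous one, at a speed linear in the stepsize. This work gives a short, elementary proof. The discretized loss is the continuous loss with all times rounded, and factoring a difference of squares gives one inequality from which both the convergence and its speed follow. The proof needs no expansion of the kernels, no quadrature theorem and no derivative of the discretized loss. It covers Lipschitz kernels and gives an explicit constant. Two conditions that are tacit in the original argument are stated here, and examples show that the result is false without either of them.
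\end{abstract}

\section{Introduction}

Multivariate Hawkes processes (MHP; \citealp{hawkes}) describe streams of events in which each event raises the rate of later ones through a kernel. Their parameters can be estimated by minimizing a least squares loss (see e.g.\ \citealp{rbs}), which is costly to evaluate for a general kernel. The FaDIn method of \citet{fadin} lowers this cost with finite support kernels and a grid of stepsize $\Delta$. It has since been carried over to marked events \citep{unhap} and to space-time processes \citep{siviero}. Its guarantee is the second proposition of \citet[Section~2.3]{fadin}: the discrete estimator converges to the continuous one, and their distance is $O(\Delta/\varepsilon)$, where $\varepsilon$ is the least eigenvalue of the Hessian of the continuous loss at its minimizer.

The original proof starts from a first-order expansion of the discrete loss in $\Delta$, built from two Taylor expansions of the kernels and a theorem of \citet{tasaki} on Riemann sums. It differentiates this expansion in the parameter, remainder included, and compares the stationarity equations of the two estimators. Convergence is argued separately, from pointwise convergence of the losses. \citet{siviero} also go through an expansion, with the Koksma--Hlawka inequality of \citet{brandolini} for the quadrature step. We know of no other proof. The closest estimate is due to \citet{bonnet}, who replace the integral by a Riemann sum in a non-parametric model, leave the events in place, and bound the resulting excess loss by $O(\Delta)$. At a non-degenerate minimum, such a bound gives only $O(\sqrt\Delta)$ for the parameters. The way to avoid this square root is classical: one bounds the \emph{increments} of the perturbation and compares them with the quadratic growth of the loss. We borrow this idea from optimization \citep[Proposition~4.32]{bs} and M-estimation \citep[Theorem~5.52]{vdv}.

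This paper shows that, for FaDIn, the increments can be bounded directly. First, we write the discrete loss exactly as the continuous one with rounded times, so that one estimate handles both the Riemann sum and the displacement of the events. Second, we factor the difference of two squared intensities. The complete proof is Appendix~\ref{app:proofs}, and it uses none of the results cited above. Finally, we show that the statement as originally printed needs two further conditions, (A) and (B) below. For continuously differentiable kernels, (A) is necessary for the conclusion. Condition (B) holds when the derivative that defines the original constant is bounded.

\section{Discretized Inference as Rounding}

We fix notation, rewrite the FaDIn loss, and then state the results.

\subsection{Hawkes processes}

Let $t_1<\dots<t_N$, with $N\ge1$, be the events of a $p$-variate MHP on $[0,T]$, and let $c_n\in\{1,\dots,p\}$ be the type of $t_n$. A \emph{model} $f=(\mu_i,\phi_{ij})_{i,j}$ is a collection of baselines and kernels. Its intensities are
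\begin{equation*}
\lambda_i^f(t)=\mu_i+\sum_{m=1}^N\phi_{ic_m}(t-t_m),\qquad t\in[0,T],
\end{equation*}
where kernels count as zero at lags $t-t_m\le 0$. We put $\lambda_i^f=0$ outside $[0,T]$. The least squares loss is
\begin{equation}\label{eq:L}
\LC(f)=\frac1N\Bigg(\sum_{i=1}^p\int_\R\lambda_i^f(t)^2\dd t-2\sum_{n=1}^N\lambda^f_{c_n}(t_n)\Bigg).
\end{equation}

\subsection{FaDIn}

\noindent\textbf{Finite support kernels.}
Each kernel is a Lipschitz function on $[0,W]$ and counts as zero at lags outside $(0,W]$. It may therefore jump at $0$ and at $W$. We allow baselines and kernels of either sign, so that models form a vector space, with norm
\begin{equation*}
\|f\|=\max_{i,j}\max\Big\{|\mu_i|,\ \sup_{[0,W]}|\phi_{ij}|,\ \operatorname{Lip}_{[0,W]}(\phi_{ij})\Big\}.
\end{equation*}
We call $t_1,\dots,t_N,t_1+W,\dots,t_N+W$ the \emph{break points}, and we let $\Delta_0\le W$ be the least distance between two entries of this list. Given $N$, the event times of an MHP have a joint density \citep[Chapter~7]{dvj}, so $\Delta_0>0$ almost surely. We fix such a realization, and everything that follows is deterministic. Let $M$ be one plus the largest number of events in a closed interval of length $2W$.

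\medskip
\noindent\textbf{Discretization.}
The grid is $\mathcal G=\{0,\Delta,\dots,G\Delta\}$, where $\Delta=T/G$ and $G$ is an integer. Let $r(t)=\Delta\lfloor t/\Delta+1/2\rfloor$ be the multiple of $\Delta$ nearest to $t$. Define
\begin{equation*}
\tl_i^f(t)=\mu_i+\sum_{m=1}^N\phi_{ic_m}\big(r(t)-r(t_m)\big),\qquad t\in[-\Delta/2,\,T+\Delta/2),
\end{equation*}
and $\tl_i^f=0$ elsewhere. On the cell of length $\Delta$ centered at $s\Delta$, this function is constant and equals the discrete intensity $\tl_i[s]$ of \citet{fadin}.

\medskip
\noindent\textbf{Loss.}
It follows that $\Delta\sum_{s=0}^G\tl_i[s]^2=\int_\R(\tl_i^f)^2$ and $\tl_i[r(t_n)/\Delta]=\tl_i^f(t_n)$. The FaDIn loss is thus exactly
\begin{equation}\label{eq:LG}
\LG(f)=\frac1N\Bigg(\sum_{i=1}^p\int_\R\tl_i^f(t)^2\dd t-2\sum_{n=1}^N\tl^f_{c_n}(t_n)\Bigg),
\end{equation}
which is \eqref{eq:L} with $\tl$ in place of $\lambda$. Both $\lambda_i^f$ and $\tl_i^f$ are linear in $f$.

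\subsection{Impact of the discretization}

Consider a family of models $f_\theta$ indexed by $\theta=(\mu,\eta)\in\Theta\subset\R^d$, where $\eta$ parametrizes the kernels. Write $\LC(\theta)$ and $\LG(\theta)$ for the losses of $f_\theta$, and let $\tc$ and $\td$ minimize them over $\Theta$. We suppose that $\tc$ is interior to $\Theta$ or that $\Theta$ is convex. The error of $\td$ splits into the statistical error of $\tc$, for which see \citet{davis}, and the bias $\|\td-\tc\|_2$, which is our subject. We begin with the perturbation of the loss.

\begin{proposition}\label{prop:loss}
Let $\Delta<\Delta_0$ and $C=2pM^2(10+T/N)$. Any two models $f$ and $f'$ satisfy
\begin{equation*}
\big|(\LG-\LC)(f)-(\LG-\LC)(f')\big|\le C\Delta\,\|f-f'\|\,\big(1+\|f+f'\|\big).
\end{equation*}
\end{proposition}

The proof is in Appendix~\ref{app:loss}. The choice $f'=0$ gives $\LG(f)=\LC(f)+O(\Delta)$. The factor $\|f-f'\|$ is what produces the linear speed in the main result.

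\begin{proposition}\label{prop:main}
Assume that $\tc$ is the only minimizer of $\LC$, and that
\begin{itemize}
\item[\textup{(A)}] $\tc$ and, for small $\Delta$, the estimators $\td$ lie in a compact set $\Theta_0\subset\Theta$ on which $\LC$ is continuous and $\|f_\theta\|$ is bounded, say by $R$.
\end{itemize}
Then $\td\to\tc$ as $\Delta\to0$. Assume in addition that $\LC$ is $C^2$ near $\tc$, that $\nabla^2\LC(\tc)$ has least eigenvalue $\varepsilon>0$, and that
\begin{itemize}
\item[\textup{(B)}] $\|f_\theta-f_{\tc}\|\le K\|\theta-\tc\|_2$ for some constant $K$ and all $\theta\in\Theta$ near $\tc$.
\end{itemize}
Then, for all small enough $\Delta$,
\begin{equation*}
\|\td-\tc\|_2\le\frac\Delta\varepsilon\,g,\qquad g=4CK(1+2R).
\end{equation*}
\end{proposition}

The proof is in Appendix~\ref{app:main}. These are the two conclusions of \citet{fadin}, with a constant in place of their $O(1)$ factor. The estimator $\td$ need not be unique, and both estimators may lie on the boundary of $\Theta$.

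Conditions (A) and (B) are absent from the original statement, but its proof relies on them. For kernels that are $C^1$ in $(t,\eta)$, condition (A) says only that the estimators stay in a compact subset of $\Theta$. This is automatic if $\Theta$ is compact. It also holds whenever $\td\to\tc$, because $\Delta=T/G$ runs through a sequence. So (A) excludes no case in which the conclusion is true for such kernels.

Condition (B) holds if $\phi_{ij}$ and $\partial_t\phi_{ij}$ are Lipschitz in $\eta$ near $\tc$, uniformly in $t\in[0,W]$. For $C^1$ kernels it is enough that the mixed derivative $\partial_\eta\partial_t\phi_{ij}$ be bounded there. The original proof defines its factor $g$ through this derivative and treats it as bounded. All three kernels used by \citet{fadin} satisfy (B) at positive values of their scale parameter. The Truncated Gaussian and Truncated Exponential on $[0,W]$ are smooth, and the Raised Cosine is $\alpha\psi((t-u)/\sigma)$ for a function $\psi$ with Lipschitz derivative.

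\section{Examples}\label{sec:examples}

The examples below test the statement of Proposition~\ref{prop:main} and play no part in its proof. In all of them $p=1$, $T=2$, $W=1$, $\Delta<1$, and the realization consists of a single event, located in $[0,1/2]$. This outcome has positive probability. The losses are then
\begin{equation}\label{eq:one}
\begin{aligned}
\LC&=\mu^2-2\mu+\int_0^1\big(\mu+\phi(t)\big)^2\dd t,\\
\LG&=(2+\Delta-L\Delta)\mu^2-2\mu+\Delta\sum_{\tau=1}^L\big(\mu+\phi(\tau\Delta)\big)^2,\qquad L=\lfloor1/\Delta\rfloor .
\end{aligned}
\end{equation}

\subsection{Size of the bias}

The linear speed cannot be improved. If $\phi=0$ and only $\mu$ is estimated, the two estimators are $1/2$ and $1/(2+\Delta)$.

For a kernel equal to a constant $a>0$ on $[0,1]$, formula \eqref{eq:one} gives
\begin{equation*}
\LG-\LC=\Delta\mu^2-(1-L\Delta)(2\mu a+a^2).
\end{equation*}
Here $1-L\Delta$ is $0$ for even $G$ and $\Delta/2$ for odd $G$, so $(\LG-\LC)/\Delta$ has no limit. The first proposition of \citet[Section~2.3]{fadin} would give $\LG-\LC=\Delta h(\theta)+O(\Delta^2)$ for this kernel. That intermediate expansion can therefore fail for kernels that jump at $W$, whereas Proposition~\ref{prop:loss} covers them.

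\subsection{Need for the two conditions}

\begin{proposition}\label{prop:examples}
In the setting above there are two families of non-negative kernels, $C^1$ in $(t,\eta)$ and indexed by closed convex sets $\Theta$, for which both estimators are unique, $\LC$ is $C^2$, $\nabla^2\LC(\tc)$ is positive definite, and respectively:
\begin{itemize}
\item[\textup{(i)}] \textup{(B)} holds, but $\td$ does not converge to $\tc$;
\item[\textup{(ii)}] \textup{(A)} holds, but $\|\td-\tc\|_2/\Delta$ is unbounded as $\Delta\to0$.
\end{itemize}
\end{proposition}

The families are constructed in Appendix~\ref{app:examples}. Both meet every hypothesis printed in the original statement, so neither condition can be removed.

\section{Discussion}

This work derived the linear bias bound for FaDIn from three facts: ($i$) rounding moves a lag by at most $\Delta$, ($ii$) a difference of squares factors, and ($iii$) the loss grows quadratically near a non-degenerate minimizer. The first replaces the two Taylor expansions of the kernels and the quadrature theorem. The second replaces the differentiation of the expansion and of its remainder. The third replaces the stationarity equations and the inversion of the gradient. Apart from $K$ and $R$, the constant $g$ depends on the data only through the mean spacing $T/N$ and the local count $M$. Like the original result, the bound concerns a fixed realization as $\Delta\to0$. It does not address the regime in which $T$ grows with $\Delta$ fixed.

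\begin{thebibliography}{99}

\bibitem[Bonnans and Shapiro(2000)]{bs}
Bonnans, J.~F. and Shapiro, A.
\emph{Perturbation Analysis of Optimization Problems}. Springer, 2000.

\bibitem[Bonnet and Sangnier(2024)]{bonnet}
Bonnet, A. and Sangnier, M.
Nonparametric estimation of Hawkes processes with RKHSs. arXiv:2411.00621, 2024.

\bibitem[Brandolini et~al.(2013)]{brandolini}
Brandolini, L., Colzani, L., Gigante, G., and Travaglini, G.
On the Koksma--Hlawka inequality. \emph{Journal of Complexity}, 29(2):158--172, 2013.

\bibitem[Daley and Vere-Jones(2003)]{dvj}
Daley, D.~J. and Vere-Jones, D.
\emph{An Introduction to the Theory of Point Processes, Volume~I}. Springer, second edition, 2003.

\bibitem[Davis and Kresin(2026)]{davis}
Davis, L. and Kresin, C.
Optimal estimating equations for compact-memory Hawkes processes. arXiv:2606.22730, 2026.

\bibitem[Hawkes(1971)]{hawkes}
Hawkes, A.~G.
Point spectra of some mutually exciting point processes. \emph{Journal of the Royal Statistical Society, Series B}, 33(3):438--443, 1971.

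\bibitem[Reynaud-Bouret and Schbath(2010)]{rbs}
Reynaud-Bouret, P. and Schbath, S.
Adaptive estimation for Hawkes processes; application to genome analysis. \emph{Annals of Statistics}, 38(5):2781--2822, 2010.

\bibitem[Siviero et~al.(2024)]{siviero}
Siviero, E., Staerman, G., Cl\'emen\c{c}on, S., and Moreau, T.
Flexible parametric inference for space-time Hawkes processes. arXiv:2406.06849, 2024.

\bibitem[Staerman et~al.(2023)]{fadin}
Staerman, G., Allain, C., Gramfort, A., and Moreau, T.
FaDIn: Fast discretized inference for Hawkes processes with general parametric kernels. In \emph{International Conference on Machine Learning}, 2023. arXiv:2210.04635.

\bibitem[Staerman et~al.(2024)]{unhap}
Staerman, G., Loison, V., and Moreau, T.
Unmixing noise from Hawkes process to model learned physiological events. arXiv:2406.16938, 2024.

\bibitem[Tasaki(2009)]{tasaki}
Tasaki, H.
Convergence rates of approximate sums of Riemann integrals. \emph{Journal of Approximation Theory}, 161(2):477--490, 2009.

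\bibitem[van~der Vaart(1998)]{vdv}
van~der Vaart, A.~W.
\emph{Asymptotic Statistics}. Cambridge University Press, 1998.

\end{thebibliography}

\appendix

\section{Technical details}\label{app:proofs}

This appendix contains the whole proof of the main result.

\subsection{Proof of Proposition~\ref{prop:loss}}\label{app:loss}

Rounding preserves order and moves each lag $t-t_m$ by at most $\Delta<W$. So only events in $[t-2W,t]$ contribute to either intensity at time $t$, and
\begin{equation}\label{eq:sup}
|\lambda_i^f(t)|\le M\|f\|,\qquad|\tl_i^f(t)|\le M\|f\|.
\end{equation}
Let $t\in[0,T]$ be farther than $\Delta$ from every break point. Each lag and its rounded version are then both inside $(0,W)$ or both outside $[0,W]$. Hence
\begin{equation}\label{eq:point}
|\tl_i^f(t)-\lambda_i^f(t)|\le M\Delta\|f\|.
\end{equation}
This also holds at an event $t=t_n$: its own lag is $0$ before and after rounding, and every other break point is at distance at least $\Delta_0>\Delta$. The remaining points of $[-\Delta/2,T+\Delta/2)$ form a set of measure at most $4N\Delta+\Delta\le5N\Delta$. Using \eqref{eq:sup} on that set and \eqref{eq:point} off it,
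\begin{equation}\label{eq:int}
\int_\R|\tl_i^f-\lambda_i^f|\le(T+10N)M\Delta\|f\|.
\end{equation}

Now put $u=f-f'$ and $v=f+f'$. By linearity, $(\lambda_i^f)^2-(\lambda_i^{f'})^2=\lambda_i^u\lambda_i^v$, and likewise for $\tl$. By \eqref{eq:L} and \eqref{eq:LG}, the quantity $(\LG-\LC)(f)-(\LG-\LC)(f')$ therefore equals
\begin{equation*}
\frac1N\sum_{i=1}^p\int_\R\Big[(\tl_i^u-\lambda_i^u)\tl_i^v+\lambda_i^u(\tl_i^v-\lambda_i^v)\Big]
-\frac2N\sum_{n=1}^N(\tl^u_{c_n}-\lambda^u_{c_n})(t_n).
\end{equation*}
In absolute value, the first term is at most $C\Delta\|u\|\|v\|$, by \eqref{eq:sup} and \eqref{eq:int} applied to $u$ and $v$. The second is at most $2M\Delta\|u\|\le C\Delta\|u\|$, by \eqref{eq:point}. \qed

\subsection{Proof of Proposition~\ref{prop:main}}\label{app:main}

Since $\LG(\td)\le\LG(\tc)$, Proposition~\ref{prop:loss} gives, for small $\Delta$,
\begin{equation}\label{eq:key}
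0\le\LC(\td)-\LC(\tc)\le(\LG-\LC)(\tc)-(\LG-\LC)(\td)\le C(1+2R)\,\Delta\,\|f_{\td}-f_{\tc}\|.
\end{equation}
The last norm is at most $2R$, so $\LC(\td)\to\LC(\tc)$. Every cluster point of $\td$ in the compact set $\Theta_0$ thus minimizes $\LC$ and equals $\tc$. Hence $h=\td-\tc$ tends to $0$.

For the speed, note that $\nabla\LC(\tc)\cdot h\ge0$, because $\tc$ is a minimizer and the segment from $\tc$ to $\td$ lies in $\Theta$ for small $\Delta$. Taylor's formula then gives $\LC(\td)-\LC(\tc)\ge(\varepsilon/2-o(1))\|h\|_2^2$. With \eqref{eq:key} and (B), we obtain for small $\Delta$
\begin{equation*}
\frac\varepsilon4\|h\|_2^2\le CK(1+2R)\,\Delta\,\|h\|_2,
\end{equation*}
that is, $\|h\|_2\le g\Delta/\varepsilon$. \qed

\section{Additional details on the examples}\label{app:examples}

This appendix constructs the two families of Section~\ref{sec:examples}. The losses are given by \eqref{eq:one}.

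\subsection{Proof of Proposition~\ref{prop:examples}(i)}

Take $\Theta=[0,\infty)\times\R$ and $\phi(t;\eta)=a+b(1-2t)$, where
\begin{equation*}
a=\frac12+\eta^2\max(1-\eta^2,0)^3,\qquad b=\frac{\eta}{1+\eta^2}.
\end{equation*}
The kernel is $C^2$ in $(t,\eta)$, so (B) holds. It is non-negative because $a\ge1/2\ge|b|$.

First regard $\mu\ge0$, $a\ge1/2$ and $b\in[-1/2,1/2]$ as free variables. Both losses are strictly increasing in $a$, and at $a=1/2$ they are strictly convex quadratics in $(\mu,b)$. So each has a unique minimizer, at which $a=1/2$. The curve $\eta\mapsto(a,b)$ passes exactly once through each point of $\{1/2\}\times[-1/2,1/2]$, with $\eta=0$ if $b=0$ and $|\eta|\ge1$ otherwise. Both estimators therefore exist and are unique.

We have $\LC=\mu^2-2\mu+(\mu+a)^2+b^2/3$, so $\tc=(1/4,0)$ and $\nabla^2\LC(\tc)=\operatorname{diag}(4,11/3)$. On the other hand, at $b=0$,
\begin{equation*}
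\partial_b\LG=2(\mu+a)\,L\Delta\,\big(1-(L+1)\Delta\big)<0 .
\end{equation*}
The discrete minimizer thus has $b\ne0$, and $\|\td-\tc\|_2\ge1$ for every $\Delta$. \qed

\subsection{Proof of Proposition~\ref{prop:examples}(ii)}

For $n\in I=\{16^k:k\ge1\}$, let $q_n(t)=n^{-3/4}\cos^{2n}(\pi nt)$. The bounds $|\cos^{2n-1}x\,\sin x|\le(2n)^{-1/2}$ and $4^{-n}\binom{2n}{n}\le n^{-1/2}$ give
\begin{equation}\label{eq:q}
\sum_{n\in I}\sup q_n=\frac17,\qquad
\sum_{n\in I}\frac{\sup|q_n'|}{n}\le\pi\sqrt2,\qquad
\sum_{n\in I}n\int_0^1q_n\le1 .
\end{equation}
Take $\Theta=[0,1/2]^2$, $\beta=\sum_{n\in I}\int_0^1q_n$ and
\begin{equation*}
\phi(t;\eta)=\frac12+\beta\eta+\eta^2-\sum_{n\in I}q_n(t)\,\frac{1-e^{-n\eta}}{n}.
\end{equation*}
By \eqref{eq:q}, this kernel is positive and $C^1$ in $(t,\eta)$, so (A) holds. It is strictly convex in $\eta$. Both losses are therefore strictly convex, and both estimators are unique. For almost every $t$, the map $\phi(t;\cdot)$ is $C^2$ with $2\le\partial_\eta^2\phi\le2+\sum_n nq_n(t)$. The last function is integrable, so $\LC$ is $C^2$ by dominated convergence. Since $\phi(\cdot;0)=1/2$ and $\int_0^1\partial_\eta\phi(t;0)\dd t=0$, the gradient of $\LC$ vanishes at $(1/4,0)$, which is thus $\tc$. The Hessian there is diagonal, with entries at least $3$.

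Let $\Delta=1/n$ with $n\in I$. Each $q_m$ is a non-negative combination of the functions $\cos(2\pi kt)$ with integer $k\ge0$, whose averages over $\{\Delta,2\Delta,\dots,1\}$ are $0$ or $1$. So the average of $q_m$ over these points is at least its integral. For $m=n$, the average is $n^{-3/4}$ and the integral is at most $n^{-5/4}$. As $\int_0^1\partial_\eta\phi(t;\eta)\dd t\le3\eta$ by \eqref{eq:q}, we get
\begin{equation*}
\Delta\sum_{\tau=1}^n\partial_\eta\phi(\tau\Delta;\eta)\le3\eta-\big(\Delta^{3/4}-\Delta^{5/4}\big)e^{-\eta/\Delta}.
\end{equation*}
Suppose that $\|\td-\tc\|_2=O(\Delta)$. Since $\partial_\eta\phi$ is bounded, at $\td$ we have $\mu+\phi=3/4+O(\Delta)$ uniformly in $t$. Then, for some $c>0$ and all large $n\in I$,
\begin{equation*}
\partial_\eta\LG(\td)=2\Delta\sum_{\tau=1}^n\big(\mu+\phi(\tau\Delta;\eta)\big)\,\partial_\eta\phi(\tau\Delta;\eta)\le O(\Delta)-c\,\Delta^{3/4}<0 .
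\end{equation*}
A slight increase of $\eta$ stays in $\Theta$ and lowers $\LG$, which contradicts the definition of $\td$. \qed

\end{document}
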